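\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,float,xcolor,framed}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sK}{\mathscr K}
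\newcommand{\sP}{\mathscr P}
\newcommand{\DD}{\mathbb D}
\newcommand{\SEP}{\mathrm{SEP}}

\begin{document}

\title{\Large\textbf{Polar-stable sets determine strong converse exponents\\ in quantum resource theories}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang, Fawzi and Fawzi proved an asymptotic equipartition property and a second law for convex sets that are closed under tensor products together with their polars. The condition on the polars fails for the separable states and has been treated as a technical restriction. We show that the families satisfying it are the dual objects of general resource theories. Consider any class of finite-dimensional channels, such as LOCC, that is closed under composition and tensor products and allows one to permute systems, discard them and prepare a full-rank state. We prove that the strong converse exponent of the fidelity for producing any mixed state, from copies of another state or from adaptive uses of a channel, is at every rate the maximum of a single-copy expression over the polar-stable families preserved by the class. For state conversion, the rate above which the fidelity decays exponentially is the infimum of ratios of regularized relative entropies to these families, and correlated catalysts cannot exceed it. Polar-stable relaxation, of which the Rains bound is an example, therefore yields every exponential strong converse for these tasks. We also show that every such class extends to a reversible theory whose asymptotically free operations are closed under composition and tensor products. The entropy of this theory has the same zeros as the original regularized relative entropy of resource. The families are obtained from a maximality argument and the quantum de Finetti theorem, and are not explicit.
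\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

\subsection{Background}

A quantum resource theory starts from a class $\Omega$ of free operations, such as local operations and classical communication (LOCC), and asks how many copies of a state $\sigma$ can be made from $n$ copies of a state $\rho$. Lower bounds come from protocols. Many upper bounds come from a single method: find convex sets of positive operators that the free operations preserve, and compare the divergences of $\rho$ and $\sigma$ from these sets. The Rains bound on distillable entanglement~\cite{Rai01} is the model example.

Fang, Fawzi and Fawzi~\cite{FFF24} identified a condition under which this method behaves especially well. They require that the sets and their positive polars $\sF^\circ=\{W\ge0:\tr[WX]\le1\ \forall X\in\sF\}$ both be closed under tensor products:
\begin{align}\label{eq:intro-polar}
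\sF(S)\ox\sF(T)\subseteq\sF(ST),\qquad \sF(S)^\circ\ox\sF(T)^\circ\subseteq\sF(ST)^\circ .
\end{align}
We call such families \emph{polar-stable}. They obey a generalized asymptotic equipartition property (AEP), a Stein's lemma and a second law~\cite{FFF24}. Their regularized relative entropy
\begin{align}\label{eq:entropy}
E_\sF(\rho):=\lim_{n\to\infty}\frac1n D(\rho^{\ox n}\|\sF(S^n))
\end{align}
is additive~\cite{BRT25} and strongly superadditive~\cite{APS26}.

The second inclusion in Eq.~\eqref{eq:intro-polar} fails for the separable states. The remedy proposed in~\cite{FFF24,FFF25} is to pass to a larger family that satisfies it, such as the Rains set. These relaxations have been found one at a time, and they can lose part of the resource: the Rains set contains every entangled state with positive partial transpose. Two questions arise. How much can polar-stable relaxations prove about a given class of operations? And does every resource theory have such a relaxation that still detects the whole resource? We answer both.

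\subsection{Main Results}

In this overview, $\Omega$ is any class of channels between finite-dimensional systems that is closed under composition and tensor products and contains the permutations, the partial traces and the preparation of a full-rank state on each system. For a completely positive map $\Lambda$, let $\|\Lambda\|_\sF$ be the least $t$ such that $\Lambda\ox\id$ maps $\sF$ into $t\sF$ for every reference system. The \emph{spectrum} $\cX(\Omega)$ is the collection of polar-stable families with $\|\Lambda\|_\sF\le1$ for all $\Lambda\in\Omega$.

\subsubsection*{Duality for strong converse exponents}

Suppose that we try to make $\lceil Rn\rceil$ copies of $\sigma$ from $n$ uses of a channel $\cN$, with arbitrary operations from $\Omega$ in between. Write the optimal squared fidelity as $2^{-ne(R)+o(n)}$. A source state $\rho$ is the special case of a channel without input. Let $r^\dagger$ be the rate above which $e(R)>0$.

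\begin{theorem}(Duality, informal.)\label{thm:intro-duality}
For every such class $\Omega$, channel $\cN$, state $\sigma$ and rate $R>0$,
\begin{align}
e(R)=\max_{\sF\in\cX(\Omega)}\big\{R\,D_{1/2}(\sigma\|\sF)-\log\|\cN\|_\sF\big\},
\end{align}
where $D_{1/2}$ is minus the logarithm of the squared fidelity. If the source is a state $\rho$, then
\begin{align}\label{eq:intro-rate}
r^\dagger(\rho\to\sigma)=\inf_{\sF\in\cX(\Omega):\ \sigma\notin\sF}\ \frac{E_\sF(\rho)}{E_\sF(\sigma)} .
\end{align}
\end{theorem}

The main ingredient is a completion theorem (Theorem~\ref{thm:completion}). Enlarge $\Omega$ by any completely positive maps, not necessarily trace preserving. Then a single polar-stable family is preserved by all of them if and only if no circuit built from them, with no open input or output, evaluates to more than one. Several comments are in order.

\begin{itemize}
\item (\emph{Generality.}) No polar assumption is made on the resource theory. The theorem applies to LOCC with any number of parties, to stabilizer operations and to thermal operations. The states may be mixed and singular. With a channel as the source, it covers two-way assisted entanglement generation.
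\item (\emph{Completeness.}) Every exponential strong converse for these tasks follows, with its optimal exponent, from one polar-stable relaxation evaluated on single copies.
\item (\emph{Catalysis.}) In every such theory, conversion at a rate above $r^\dagger(\rho\to\sigma)$ remains impossible with correlated catalysts, even if only the single-copy marginals of the output are checked (Corollary~\ref{cor:catalysis}). Bounds on correlated catalysis were obtained for particular resources in~\cite{LRS24,APS26}.
\item (\emph{Limitations.}) The theorem gives no algorithm, since the spectrum is not described explicitly. The rate $r^\dagger$ equals the vanishing-error rate exactly when the exponential strong converse holds, and we do not decide when that is.
\end{itemize}

The closest earlier results are the following.

\begin{itemize}
\item (\emph{Asymptotic spectra.}) Theorem~\ref{thm:intro-duality} is a duality of the kind discovered by Strassen~\cite{Str88}. Jensen and Vrana~\cite{JV20} obtained such a duality for the converse exponent of exact LOCC transformations between pure states, and Perry, Vrana and Werner~\cite{PVW22} for pairs of positive operators. These works use a semiring with a direct sum. We assume no direct sum, and we identify the dual objects as convex sets. For graphs, a description of spectral points by convex corners is due to Vrana~\cite{Vra21}.
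\item (\emph{Additive monotones.}) Fritz~\cite{Fri17} and Vrana~\cite{Vra22} express conversion rates as infima of ratios of abstract additive monotones. Those results give no exponents and no formula for the monotones. In Eq.~\eqref{eq:intro-rate} every monotone is a regularized relative entropy, and is strongly superadditive and asymptotically continuous on mixed states.
\item (\emph{Explicit exponents.}) Strong converse exponents are known in special theories, for example for quantum dichotomies~\cite{BY24}. Error exponents for testing between sets of states are studied in~\cite{FH25}.
\end{itemize}

\subsubsection*{A composable second law}

Under the Brand\~ao--Plenio axioms, a resource theory becomes reversible if asymptotically resource non-generating operations are allowed~\cite{BP10,BG15,HY24,Lam25}. These operations cannot in general be applied to part of a larger system. For instance, the swap is non-entangling, but its tensor product with the identity is not. If the reversible protocols for entanglement could be run side by side, the regularized relative entropy of entanglement would be additive, and it is not (see~\cite[Section 1.3]{Conj27} and the reference there). In contrast, sequences of channels with $\|\Lambda_n\|_\sF\to1$ are closed under composition and tensor products.

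\begin{theorem}(Composable second law, informal.)
For every class $\Omega$ as above there is $\sF\in\cX(\Omega)$ such that $E_\sF$ has the same zeros as the regularized relative entropy to the convex hull of the free states. Under sequences of channels with $\|\Lambda_n\|_\sF\to1$, the optimal vanishing-error rate from $\rho$ to $\sigma$ is $E_\sF(\rho)/E_\sF(\sigma)$ whenever $E_\sF(\sigma)>0$.
\end{theorem}

The result also holds for the partially known sources and targets of~\cite{FFF24}. It has a converse: under a non-degeneracy condition, the rates of any composable reversible theory are ratios of $E_\sF$ for some polar-stable $\sF$ (Corollary~\ref{cor:necessity}). For bipartite entanglement, an explicit additive and non-lockable measure was recently constructed in~\cite{Conj27}, and reversibility with an entanglement battery was obtained in~\cite{GKNS24}. Our construction uses no feature of a particular resource.

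\subsection{Organization}

Section~\ref{sec:prelim} gives the definitions and the results that we use from~\cite{FFF24}. Section~\ref{sec:witness} shows that two regularized quantities have optimal single-copy witnesses. Section~\ref{sec:completion} proves the completion theorem, Section~\ref{sec:duality} the duality and Section~\ref{sec:law} the second law. Section~\ref{sec:discussion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Fix a countable set of \emph{types}, each with a finite-dimensional Hilbert space. For bipartite entanglement, a type is a pair of local dimensions. A \emph{system} $S$ is a finite list of types, and its Hilbert space is their tensor product. We write $ST$ for concatenation and $S^n$ for $n$ copies. The empty system $\emptyset$ has Hilbert space $\mathbb C$.

A completely positive map $\emptyset\to S$ is an operator $X\ge0$ and is called a \emph{preparation}. A completely positive map $S\to\emptyset$ has the form $\tr[W\,\cdot\,]$ with $W\ge0$ and is called an \emph{effect}. We do not require $W\le I$. A map $\emptyset\to\emptyset$ is a \emph{scalar}. Logarithms are in base two.

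\begin{table}[H]
\centering
\begin{tabular}{l|l}
\toprule
Notation & Description\\
\midrule
$h_\sC(W)$ & Support function $\sup_{X\in\sC}\tr[WX]$\\
$\sC^\circ$ & Positive polar $\{W\ge0:h_\sC(W)\le1\}$\\
$\sK^\flat$ & Operators $W\ge0$ with $W^{\ox n}\in\sK_n^\circ$ for every $n$\\
$\sF_\Omega$ & Closed convex hull of the preparations in $\Omega$\\
$\cX(\Omega)$ & Spectrum of $\Omega$\\
$\sP_n$ & States reachable with $n$ uses of the source\\
\bottomrule
\end{tabular}
\caption{\small Frequently used notation.}
\end{table}

\subsection{Quantum divergences}

We write $D$ for the Umegaki relative entropy, $D_{\rm M}$ for the measured relative entropy, $D_\alpha$ for the sandwiched R\'enyi divergence and $D_{\max}(\rho\|Y)=\log\inf\{t:\rho\le tY\}$. For any of these, $\DD(\rho\|\sC):=\inf_{Y\in\sC}\DD(\rho\|Y)$, and similarly when the first argument is a set. If $\sC$ is a bounded convex set of positive operators containing a positive definite one, convex duality gives
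\begin{align}\label{eq:dmax-dual}
2^{D_{\max}(X\|\sC)}=\max_{W\in\sC^\circ}\tr[WX]\qquad\text{for all }X\ge0.
\end{align}

For $X,Y\ge0$ let $f(X,Y):=\|\sqrt X\sqrt Y\|_1^2$, so that $D_{1/2}=-\log f$. We use the following standard facts (see~\cite[Chapter 3]{Wat18}). The function $f$ is homogeneous and monotone in each argument, multiplicative under tensor products, non-decreasing under channels and at most $\tr X\tr Y$. It satisfies $f(AXA^\dagger,Y)=f(X,A^\dagger YA)$, and by Uhlmann's theorem it bounds the squared overlap of any two purifications. Moreover,
\begin{align}
f(X,Y)&\le\tr[VX]\,\tr[V^{-1}Y]\quad\text{for all }V>0,\label{eq:alberti}\\
\textstyle\sqrt{f(\sum_iX_i,\sum_iY_i)}&\textstyle\ge\sum_i\sqrt{f(X_i,Y_i)},\label{eq:f-super}\\
\textstyle\sqrt{f(\sum_iX_i,Y)}&\textstyle\le\sum_i\sqrt{f(X_i,Y)}.\label{eq:f-sub}
\end{align}
The last inequality is $\tr\sqrt{A+B}\le\tr\sqrt A+\tr\sqrt B$, and by symmetry it also holds in the second argument.

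\subsection{Operation classes and polar-stable families}

The proofs enlarge a class of channels by maps that do not preserve the trace. The next definition allows for this.

\begin{definition}(Operation class.)
An operation class is a collection $\Omega$ of completely positive maps between systems such that:
\begin{itemize}
\item (O.1) $\Omega$ contains the identities and all permutations of a list, and is closed under composition and tensor products;
\item (O.2) for each system $S$, it contains the trace and the preparation of a full-rank state $\omega_S$;
\item (O.3) every scalar in $\Omega$ is at most one.
\end{itemize}
Its free set $\sF_\Omega(S)$ is the closed convex hull of its preparations on $S$.
\end{definition}

Condition (O.3) is automatic for a class of channels. In general it implies that free operators have trace at most one. Every sequence of sets obeying the Brand\~ao--Plenio axioms has the form $\sF_\Omega$: let $\Omega$ be generated by permutations, partial traces and preparations of free states.

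\begin{definition}(Polar-stable family.)
A polar-stable family assigns to each system $S$ a set $\sF(S)$ of positive operators of trace at most one such that:
\begin{itemize}
\item (P.1) $\sF(S)$ is convex and compact, contains a full-rank state, and contains $X$ whenever $0\le X\le Y\in\sF(S)$;
\item (P.2) permuting a list maps the corresponding sets onto each other;
\item (P.3) $\sF(S)\ox\sF(T)\subseteq\sF(ST)$;
\item (P.4) $\sF(S)^\circ\ox\sF(T)^\circ\subseteq\sF(ST)^\circ$.
\end{itemize}
\end{definition}

We omit the system when it is clear. For each $S$, the sequence $\{\sF(S^n)\}_n$ satisfies~\cite[Assumption 24]{FFF24}, which asks for convexity, compactness, permutation invariance and the two tensor product inclusions. The downward closure in (P.1) is a normalization that affects neither polars nor divergences. Together with Eq.~\eqref{eq:dmax-dual} it gives $\sF^{\circ\circ}=\sF$.

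\begin{definition}(Spectrum.)
For a completely positive map $\Lambda:S\to T$ and a polar-stable family $\sF$, let
\begin{align}
\|\Lambda\|_\sF:=\inf\big\{t>0:(\Lambda\ox\id_Q)(\sF(SQ))\subseteq t\,\sF(TQ)\text{ for all systems }Q\big\}.
\end{align}
The spectrum $\cX(\Omega)$ is the set of polar-stable families with $\|\Lambda\|_\sF\le1$ for all $\Lambda\in\Omega$.
\end{definition}

The quantity $\|\cdot\|_\sF$ is subadditive, and it is submultiplicative under composition and tensor products. It is at least one on channels. For a preparation, (P.3) gives $\log\|X\|_\sF=D_{\max}(X\|\sF)$. For an effect,
\begin{align}\label{eq:effect-norm}
\big\|\tr[W\,\cdot\,]\big\|_\sF=h_\sF(W).
\end{align}
Indeed, if $W\in\sF(S)^\circ$ and $X\in\sF(SQ)$, then (P.4) shows that $\tr_S[(W\ox I)X]\in\sF(Q)^{\circ\circ}=\sF(Q)$. The reverse inequality is the case $Q=\emptyset$.

\begin{remark}(Examples.)\label{rem:examples}
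The downward closure of the Rains set lies in the spectrum of LOCC~\cite{FFF24,BRT25}. For channels preserving full-rank product Gibbs states $\gamma$, the spectrum contains the families
\begin{align}
\sF_s=\big\{X\ge0:\|\gamma^{-s/2}X\gamma^{-s/2}\|_{1/(1-s)}\le1\big\},\qquad s\in(0,1).
\end{align}
This follows from H\"older's inequality, the multiplicativity of Schatten norms and data processing. Here $\log\|\rho\|_{\sF_s}=sD_{1/(1-s)}(\rho\|\gamma)$ and $D_{1/2}(\sigma\|\sF_s)=sD_{1/(1+s)}(\sigma\|\gamma)$. These are the terms in the exponent for quantum dichotomies~\cite{BY24}.
\end{remark}

\subsection{The entropy of a polar-stable family}

We quote the following from~\cite[Lemmas 19, 21 and 26, Theorems 25 and 32]{FFF24}. The growth condition on $D_{\max}$ required there holds because $\sF$ contains the tensor powers of a full-rank state.

\begin{lemma}\label{lem:FFF}
Let $\sF$ be a polar-stable family and $\rho$ a state.
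\begin{enumerate}
\item[(i)] $D_{\rm M}(\rho\|\sF)=\sup\{\tr[\rho\log W]:W\in\sF^\circ,\ W>0\}$.
\item[(ii)] $\frac1kD_{\rm M}(\rho^{\ox k}\|\sF)\le E_\sF(\rho)\le\frac1kD(\rho^{\ox k}\|\sF)$, and both bounds converge to $E_\sF(\rho)$.
\item[(iii)] $D_{1/2}(\rho^{\ox k}\|\sF)=kD_{1/2}(\rho\|\sF)$.
\item[(iv)] Let $\{\sA_n\}_n$ be sets of states on $S^n$ satisfying~\cite[Assumption 24]{FFF24}, and put $E_\sF(\sA):=\lim_n\frac1nD(\sA_n\|\sF)$. For $\ve\in(0,1)$, let $\beta_{\ve,n}$ be the least value of $h_\sF(M)$ over tests $0\le M\le I$ that accept every state in $\sA_n$ with probability at least $1-\ve$. Then
\begin{align}
\lim_{n\to\infty}-\frac1n\log\beta_{\ve,n}=\lim_{n\to\infty}\frac1nD_{\max,\ve}(\sA_n\|\sF)=E_\sF(\sA),
\end{align}
where $D_{\max,\ve}$ is smoothed over subnormalized states in purified distance.
\end{enumerate}
\end{lemma}

Part (c) of the next lemma is due to~\cite{BRT25,APS26}, and the rest is standard. We include the short proofs.

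\begin{lemma}\label{lem:entropy}
Let $\sF$ be a polar-stable family and $E=E_\sF$.
\begin{enumerate}
\item[(a)] $0\le D_{1/2}(\rho\|\sF)\le E(\rho)\le\log\|\rho\|_\sF$, and each of the three quantities vanishes exactly when $\rho\in\sF$.
\item[(b)] $E(\Lambda(\rho))\le E(\rho)+\log\|\Lambda\|_\sF$ for every channel $\Lambda$.
\item[(c)] $E(\rho_{ST})\ge E(\rho_S)+E(\rho_T)$, with equality for product states.
\item[(d)] $E$ is convex. If two states on $S$ have trace distance $\ve$, their values differ by at most $\ve\kappa_S+(1+\ve)h_2(\frac{\ve}{1+\ve})$, where $\kappa_S<\infty$ is the supremum of $E$ on $S$ and $h_2$ is the binary entropy.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities in (a) follow from $D_{1/2}\le D\le D_{\max}$ and Lemma~\ref{lem:FFF}(ii,iii). The last quantity vanishes if $\rho\in\sF$. The first vanishes only then, because $\sF$ is a compact set of subnormalized states. Part (b) follows from data processing and $\|\Lambda^{\ox k}\|_\sF\le\|\Lambda\|_\sF^k$.

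With $H$ the von Neumann entropy, Lemma~\ref{lem:FFF}(i,ii) gives
\begin{align}\label{eq:two-formulas}
E(\rho)=\lim_{k\to\infty}\ \sup_{0<W\in\sF^\circ}\frac{\tr[\rho^{\ox k}\log W]}k,\qquad
E(\rho)+H(\rho)=\lim_{k\to\infty}\ \inf_{\tau\in\sF}\frac{-\tr[\rho^{\ox k}\log\tau]}k .
\end{align}
Choosing products for $W$ and $\tau$ proves (c).

For $\bar\rho=\sum_ip_i\rho_i$, expand $\bar\rho^{\ox k}$ as a mixture of product states $\pi$. Each has $\tr[\pi\log W]\le E(\pi)$ and $-\tr[\pi\log\tau]\ge E(\pi)+H(\pi)$. By (c) and Eq.~\eqref{eq:two-formulas}, $E$ is convex and $E+H$ is concave. Hence $0\le\sum_ip_iE(\rho_i)-E(\bar\rho)\le H(p)$. As in~\cite{Win16}, the continuity bound follows by applying these two inequalities to the two sides of $\frac{\rho+\ve\Delta}{1+\ve}=\frac{\rho'+\ve\Delta'}{1+\ve}$, where $\ve\Delta'$ and $\ve\Delta$ are the positive and negative parts of $\rho-\rho'$.
\end{proof}

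\section{Single-copy witnesses}\label{sec:witness}

Call a sequence $\sK=\{\sK_n\}_{n\ge1}$ of sets of positive operators on $\cH^{\ox n}$ \emph{stable} if each set is permutation invariant, $\sK_n\ox\sK_m\subseteq\sK_{n+m}$, and $\sK_1$ contains a positive definite operator. Nothing is assumed about the polars. Define
\begin{align}
\sK^\flat:=\{W\ge0:W^{\ox n}\in\sK_n^\circ\text{ for all }n\ge1\}.
\end{align}
The sets $\sK_n^\circ$ and $\sK^\flat$ are compact. The two lemmas below show that, for two purposes, tensor powers of elements of $\sK^\flat$ are asymptotically as good as arbitrary elements of $\sK_n^\circ$. The first is an analogue of Gelfand's spectral radius formula.

\begin{shaded}
\begin{lemma}(Linear witness.)\label{lem:linear}
Let $\sK$ be stable, let $X\ge0$ and put $Z_n:=\max\{\tr[X^{\ox n}W_n]:W_n\in\sK_n^\circ\}$. Then
\begin{align}
\lim_{n\to\infty}Z_n^{1/n}=\max_{W\in\sK^\flat}\tr[XW].
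\end{align}
\end{lemma}
\end{shaded}

\begin{proof}
Each $Z_n^{1/n}$ is at least the right-hand side. It therefore suffices to find, for every $0<\lambda<\limsup_nZ_n^{1/n}$, an operator $W\in\sK^\flat$ with $\tr[XW]=\lambda$. We may assume $X>0$. Otherwise we use $X+\ve I$, which does not decrease $Z_n$, and let $\ve\to0$ using the compactness of $\sK^\flat$.

The sequence $Z_n/\lambda^n$ is unbounded. Hence there are infinitely many $n$ at which it is positive and exceeds all its earlier values. For these $n$,
\begin{align}\label{eq:record}
Z_{n-k}\le\lambda^{-k}Z_n\qquad\text{for all }1\le k<n.
\end{align}
Choose a maximizer $W_n$. Since $\sK_n^\circ$ is convex and permutation invariant, we can take $W_n$ permutation invariant. Then
\begin{align}
\tau_n:=Z_n^{-1}(X^{1/2})^{\ox n}W_n(X^{1/2})^{\ox n}
\end{align}
is a permutation-invariant state. Let $\tau_n^{(k)}$ be its marginal on $k$ factors.

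Take $Y\in\sK_k$ and put $\widetilde Y:=(X^{-1/2})^{\ox k}Y(X^{-1/2})^{\ox k}$. Since $Y\ox\sK_{n-k}\subseteq\sK_n$, the positive operator $\tr_{1\cdots k}[(Y\ox I)W_n]$ belongs to $\sK_{n-k}^\circ$. By Eq.~\eqref{eq:record},
\begin{align}\label{eq:marginal}
\tr\big[\widetilde Y\tau_n^{(k)}\big]=\frac{\tr[(Y\ox X^{\ox(n-k)})W_n]}{Z_n}\le\frac{Z_{n-k}}{Z_n}\le\lambda^{-k}.
\end{align}

Pass to a subsequence along which $\tau_n^{(k)}$ converges for every $k$. The limits are permutation invariant and consistent under partial traces. By the quantum de Finetti theorem~\cite{HM76,CFS02}, they equal $\int\tau^{\ox k}\,d\mu(\tau)$ for one probability measure $\mu$ on the states of $\cH$. Applying Eq.~\eqref{eq:marginal} to $Y^{\ox l}\in\sK_{kl}$ gives
\begin{align}
\int\big(\lambda^k\tr[\widetilde Y\tau^{\ox k}]\big)^l\,d\mu(\tau)\le1\qquad\text{for all }l\ge1.
\end{align}
The function in parentheses is continuous and nonnegative, so it is at most one on the support of $\mu$. This holds for every $k$ and every $Y\in\sK_k$. Fix $\tau$ in the support and set $W:=\lambda X^{-1/2}\tau X^{-1/2}$. Then $\tr[YW^{\ox k}]\le1$ for all such $Y$, and $\tr[XW]=\lambda$.
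\end{proof}

The second lemma rests on the concavity of the regularized fidelity. Its second step is the symmetric subspace argument used in de Finetti reductions~\cite{CKR09,LW17}.

\begin{shaded}
\begin{lemma}(Fidelity witness.)\label{lem:fidelity}
Let $\sK$ be a stable sequence of convex sets that is closed under partial traces and whose elements have trace at most one. For $X\ge0$ put
\begin{align}
g_n(X):=\sup_{Y\in\sK_n}f(X^{\ox n},Y),\qquad g(X):=\lim_{n\to\infty}g_n(X)^{1/n}.
\end{align}
For every state $\sigma$ there is $W\in\sK^\flat$ such that $f(\sigma,Z)\le g(\sigma)\tr[WZ]$ for all $Z\ge0$.
\end{lemma}
\end{shaded}

\begin{proof}
The sequence $g_n(X)$ is supermultiplicative, so the limit exists and $g_n(X)\le g(X)^n$. The function $g$ is positively homogeneous. If $\sK_1$ contains an operator bounded below by $cI$, with $c>0$, then $c\tr X\le g(X)\le\tr X$. Put $g_0:=1$ and $d:=\dim\cH$.

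\emph{1) Concavity.} Let $X,X'\ge0$ be nonzero. For $J\subseteq\{1,\dots,n\}$, let $X_J$ be the product with $X$ on the factors in $J$ and $X'$ on the others. Choose $Y_J\in\sK_n$ with $t_J:=f(X_J,Y_J)>0$, and let $t:=\sum_Jt_J$. The operator $Y:=\sum_J(t_J/t)Y_J$ lies in $\sK_n$, and Eq.~\eqref{eq:f-super} gives
\begin{align}
\sqrt{f((X+X')^{\ox n},Y)}\ge\sum_J\sqrt{t_J/t}\,\sqrt{t_J}=\sqrt t .
\end{align}
Optimizing over operators $Y_J$ that are products across $J$ and its complement, we obtain
\begin{align}
g_n(X+X')\ge\sum_{k=0}^n\binom nk g_k(X)\,g_{n-k}(X').
\end{align}
For each $0<a<g(X)$ there is $C>0$ with $g_k(X)\ge Ca^k$ for all $k$, and likewise for $X'$. The binomial theorem now gives $g(X+X')\ge g(X)+g(X')$. So $g$ is concave.

\emph{2) A witness at an interior point.} Let $\sigma_\ve:=\sigma+\ve I$. A supergradient of the concave homogeneous function $g$ at $\sigma_\ve$ is a Hermitian operator $V$ with
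\begin{align}
g(X)\le\tr[VX]\quad\text{for all }X\ge0,\qquad g(\sigma_\ve)=\tr[V\sigma_\ve].
\end{align}
In particular $V\ge cI$. We claim that $W_\ve:=V^{-1}$ lies in $\sK^\flat$.

Let $Y\in\sK_n$ be permutation invariant and put $Y':=(V^{-1/2})^{\ox n}Y(V^{-1/2})^{\ox n}$. For every state $\tau$,
\begin{align}
f(\tau^{\ox n},Y')=f\big((V^{-1/2}\tau V^{-1/2})^{\ox n},Y\big)\le g(V^{-1/2}\tau V^{-1/2})^n\le1 .
\end{align}
The canonical purification $|\xi\rangle$ of $Y'$ lies in the symmetric subspace of $(\cH\ox\cH)^{\ox n}$. This subspace has dimension $N\le(n+1)^{d^2}$, and its projector is $N\int|\phi\rangle\langle\phi|^{\ox n}d\phi$. By Uhlmann's theorem,
\begin{align}
\tr[W_\ve^{\ox n}Y]=\langle\xi|\xi\rangle=N\int|\langle\phi^{\ox n}|\xi\rangle|^2\,d\phi\le(n+1)^{d^2}.
\end{align}
Averaging over permutations extends this bound to every $Y\in\sK_n$. Applying it to $Y^{\ox l}$ and letting $l\to\infty$ gives $\tr[W_\ve^{\ox n}Y]\le1$, which proves the claim. By Eq.~\eqref{eq:alberti},
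\begin{align}\label{eq:eps-witness}
f(\sigma,Z)\le f(\sigma_\ve,Z)\le g(\sigma_\ve)\tr[W_\ve Z]\qquad\text{for all }Z\ge0.
\end{align}

\emph{3) The limit $\ve\to0$.} Expand $\sigma_\ve^{\ox n}$, apply Eq.~\eqref{eq:f-sub}, and in each term trace out the factors carrying $\ve I$. Since $\sK$ is closed under partial traces, every $Y\in\sK_n$ satisfies
\begin{align}
\sqrt{f(\sigma_\ve^{\ox n},Y)}\le\sum_{k=0}^n\binom nk g(\sigma)^{k/2}(\ve d)^{(n-k)/2}=\big(\sqrt{g(\sigma)}+\sqrt{\ve d}\big)^n .
\end{align}
Hence $\limsup_{\ve\to0}g(\sigma_\ve)\le g(\sigma)$. By Eq.~\eqref{eq:eps-witness}, any limit point $W$ of $W_\ve$ in the compact set $\sK^\flat$ has the required property.
\end{proof}

\section{Completion of an operation class}\label{sec:completion}

We now show that polar stability appears by itself once no further map can be added to a class. Passing to a maximal extension is also a standard route to Strassen's theorem~\cite{Zui18}.

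\begin{shaded}
\begin{theorem}(Completion.)\label{thm:completion}
The maximal operation classes are exactly the classes $\{\Lambda:\|\Lambda\|_\sF\le1\}$ with $\sF$ polar-stable. Every operation class $\Omega$ is contained in a maximal one. In particular, $\cX(\Omega)$ is nonempty.
\end{theorem}
\end{shaded}

For a class of channels, the last assertion is trivial, because all subnormalized states form a polar-stable family. The theorem gains its force when we first adjoin further preparations and effects. These are then forced into $\sF$ and $\sF^\circ$, respectively.

\subsection{A lemma required to prove the completion theorem}

\begin{lemma}(Adjoining.)\label{lem:adjoin}
An operation class $\Omega$ and a collection of effects $\{W_i\}$ are contained in a common operation class if and only if
\begin{align}\label{eq:adjoin}
\tr[(W_{i_1}\ox\cdots\ox W_{i_k})X]\le1
\end{align}
for all finite lists of indices, with repetitions, and all preparations $X\in\Omega$ on the corresponding system. The same holds with preparations and effects interchanged.
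\end{lemma}

\begin{proof}
Necessity is (O.3). For sufficiency, consider all maps $(\id\ox W)\circ\Lambda$, where $\Lambda\in\Omega$ and $W$ is a possibly empty tensor product of the given effects. They are closed under composition, since
\begin{align}
(\id\ox W')\circ\Lambda'\circ(\id\ox W)\circ\Lambda=(\id\ox W'\ox W)\circ(\Lambda'\ox\id)\circ\Lambda .
\end{align}
They are closed under tensor products because $\Omega$ contains the permutations. Their scalars are those of $\Omega$ and the numbers in Eq.~\eqref{eq:adjoin}. For preparations, use the maps $\Lambda\circ(\id\ox X)$ in the same way.
\end{proof}

\subsection{Proof of the completion theorem}

The union of a chain of operation classes is an operation class. By Zorn's lemma, every class is contained in a maximal one.

Let $\Omega$ be maximal. Let $\sF(S)$ be its set of preparations on $S$ and $\sG(S)$ its set of effects on $S$. By (O.3), $\sG(S)\subseteq\sF(S)^\circ$ and $\sF(S)\subseteq\sG(S)^\circ$. By (O.1) and (O.2), the sequences $\sF_S:=\{\sF(S^n)\}_n$ and $\sG_S:=\{\sG(S^n)\}_n$ are stable. Lemma~\ref{lem:adjoin} and maximality give
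\begin{align}\label{eq:maximal}
\sG(S)=\sF_S^\flat,\qquad\sF(S)=\sG_S^\flat .
\end{align}

Take $W\in\sF(S)^\circ$, and apply Lemma~\ref{lem:linear} to the sequence $\sG_S$ and the operator $W$. With $Z_n:=\max\{\tr[W^{\ox n}X_n]:X_n\in\sG(S^n)^\circ\}$, Eq.~\eqref{eq:maximal} yields
\begin{align}
\lim_{n\to\infty}Z_n^{1/n}=\max_{X\in\sF(S)}\tr[WX]\le1 .
\end{align}
If $X\in\sF(S^k)$, then $X^{\ox l}\in\sG(S^{kl})^\circ$, so $\tr[W^{\ox k}X]\le Z_{kl}^{1/l}$. Letting $l\to\infty$ gives $\tr[W^{\ox k}X]\le1$. Thus $W\in\sF_S^\flat=\sG(S)$. The argument is symmetric in $\sF$ and $\sG$, and we conclude that
\begin{align}
\sG(S)=\sF(S)^\circ,\qquad\sF(S)=\sG(S)^\circ .
\end{align}
The second identity and (O.2) give (P.1) and the trace bound. Properties (P.2) and (P.3) follow from (O.1). So does (P.4), because the polar of $\sF$ is now the set of effects of $\Omega$. Hence $\sF$ is polar-stable, and (O.1) shows that $\|\Lambda\|_\sF\le1$ for all $\Lambda\in\Omega$.

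Finally, for any polar-stable $\sF$, the maps with $\|\Lambda\|_\sF\le1$ form an operation class, by submultiplicativity and Eq.~\eqref{eq:effect-norm}. Its preparations are $\sF$ and its effects are $\sF^\circ$. If $\Lambda$ belongs to an operation class containing it, then (O.3) gives $\tr[W(\Lambda\ox\id)(X)]\le1$ for all $X\in\sF$ and $W\in\sF^\circ$. Hence $\|\Lambda\|_\sF\le1$, and the class is maximal. \qed

\section{Duality for strong converse exponents}\label{sec:duality}

\subsection{Operational setting: adaptive resource conversion}

Throughout this section, $\Omega$ is an operation class consisting of channels, and $\cN$ is an arbitrary channel between two systems. Let $\sP_n(T)$ be the convex hull of the states on $T$ of the form
\begin{align}\label{eq:protocol}
\Lambda_n\circ(\cN\ox\id)\circ\Lambda_{n-1}\circ\cdots\circ\Lambda_1\circ(\cN\ox\id)\circ\Lambda_0,
\end{align}
where $\Lambda_0,\dots,\Lambda_n\in\Omega$, the map $\Lambda_0$ is a preparation, and the memory systems are arbitrary. Taking the convex hull allows a random choice of protocol. If $\cN$ prepares a state $\rho$, then $\sP_n$ is the convex hull of $\{\Lambda(\rho^{\ox n}):\Lambda\in\Omega\}$.

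These sets are closed under permutations and partial traces, and they contain all free preparations. Protocols can be run one after the other, and a use of $\cN$ can be wasted. Therefore
\begin{align}\label{eq:P-properties}
\sP_n(T)\ox\sP_{n'}(T')\subseteq\sP_{n+n'}(TT'),\qquad\sP_n(T)\subseteq\sP_{n+1}(T).
\end{align}
The best squared fidelity with the target $\sigma^{\ox m}$ is $2^{-D_{1/2}(\sigma^{\ox m}\|\sP_n)}$. Similarly, $2^{-D_{\max}(\sigma^{\ox m}\|\sP_n)}$ is the best weight with which the exact target can occur in a convex decomposition of the output.

\begin{shaded}
\begin{theorem}(Duality.)\label{thm:duality}
Let $\Omega$ be an operation class consisting of channels, $\cN$ a channel, $\sigma$ a state on a system $T$ and $R>0$. Then the following limits exist and satisfy
\begin{align}
e(R):=\lim_{n\to\infty}\frac1nD_{1/2}\big(\sigma^{\ox\lceil Rn\rceil}\big\|\sP_n\big)&=\max_{\sF\in\cX(\Omega)}\big\{R\,D_{1/2}(\sigma\|\sF)-\log\|\cN\|_\sF\big\},\label{eq:dual-fid}\\
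\lim_{n\to\infty}\frac1nD_{\max}\big(\sigma^{\ox\lceil Rn\rceil}\big\|\sP_n\big)&=\sup_{\sF\in\cX(\Omega)}\big\{R\,D_{\max}(\sigma\|\sF)-\log\|\cN\|_\sF\big\}.\label{eq:dual-max}
\end{align}
\end{theorem}
\end{shaded}

\begin{remark}(Relaxation.)\label{rem:relax}
Take $\cN$ to be the identity on the empty system and $R=1$. The theorem then says that the regularizations of $D_{1/2}$ and $D_{\max}$ to any Brand\~ao--Plenio family are the suprema of their single-copy values over its polar-stable relaxations.
\end{remark}

\subsection{A lemma required to prove the duality}

\begin{lemma}(Supporting line.)\label{lem:line}
Let $\varphi(n,m)$, for integers $n,m\ge0$, be jointly superadditive, non-decreasing in $n$ and non-increasing in $m$, with $-cm\le\varphi(n,m)\le0$ for a constant $c$. For every $R>0$ there are $u,v\ge0$ such that
\begin{align}
\lim_{n\to\infty}\frac1n\varphi(n,\lceil Rn\rceil)=u-vR,\qquad\varphi(n,m)\le un-vm\quad\text{for all }n,m\ge0.
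\end{align}
\end{lemma}

\begin{proof}
For $x\ge0$, the sequence $\varphi(n,\lceil xn\rceil)$ is superadditive, because the ceiling is subadditive. By Fekete's lemma, $\psi(x):=\lim_n\frac1n\varphi(n,\lceil xn\rceil)$ exists and equals the supremum over $n\ge1$. The inequality
\begin{align}
\varphi(2n,\lceil(x+y)n\rceil)\ge\varphi(n,\lceil xn\rceil)+\varphi(n,\lceil yn\rceil)
\end{align}
shows that $\psi$ is midpoint concave. It is also non-increasing with $-cx\le\psi(x)\le0$, and hence concave on $[0,\infty)$.

Let $u-vx$ be a supporting line at $R$. Then $v\ge0$ and $u\ge\psi(0)=0$. For $n\ge1$ we have $\varphi(n,m)\le n\psi(m/n)\le un-vm$. For $n=0$, let $k\to\infty$ in $k\varphi(0,m)\le\varphi(1,km)\le u-vkm$.
\end{proof}

\subsection{Proof of the duality}

\emph{1) Lower bounds on the limits.} Let $\sF\in\cX(\Omega)$. Submultiplicativity and convexity give $\sP_n\subseteq\|\cN\|_\sF^n\,\sF$. Hence, for $\DD\in\{D_{1/2},D_{\max}\}$,
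\begin{align}
\DD(\sigma^{\ox m}\|\sP_n)\ge\DD(\sigma^{\ox m}\|\sF)-n\log\|\cN\|_\sF=m\,\DD(\sigma\|\sF)-n\log\|\cN\|_\sF .
\end{align}
The equality is Lemma~\ref{lem:FFF}(iii) for $D_{1/2}$. For $D_{\max}$ it follows from (P.3), (P.4) and Eq.~\eqref{eq:dmax-dual}. This proves ``$\ge$'' for the lower limits in both formulas.

For the other direction, let $u\ge0$ and let $\Omega_u$ be generated by $\Omega$ and $2^{-u}\cN$ under composition and tensor products. Its maps do not increase the trace, so it is an operation class. Any circuit can be arranged to use $\cN$ one copy at a time, as in Eq.~\eqref{eq:protocol}. Thus every preparation in $\Omega_u$ lies in $2^{-un}\sP_n$ for some $n$. Lemma~\ref{lem:adjoin} and Theorem~\ref{thm:completion} now give the following statement for any effect $W$.
\begin{quote}
$(*)$ If $\tr[W^{\ox m}\omega]\le2^{un}$ for all $n,m$ and all $\omega\in\sP_n$, then there is $\sF\in\cX(\Omega)$ with $\log\|\cN\|_\sF\le u$ and $W\in\sF^\circ$.
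\end{quote}

\emph{2) The fidelity.} Put $\varphi(n,m):=-D_{1/2}(\sigma^{\ox m}\|\sP_n)$. By Eq.~\eqref{eq:P-properties} and the properties of $f$, it satisfies the hypotheses of Lemma~\ref{lem:line} with $c=D_{1/2}(\sigma\|\omega_T)$. So $e(R)$ exists, and there are $u,v\ge0$ with $e(R)=vR-u$ and $\varphi(n,m)\le un-vm$. The sets
\begin{align}
\sK_m:=\conv\bigcup_{n\ge0}2^{-un}\sP_n(T^m)
\end{align}
satisfy the hypotheses of Lemma~\ref{lem:fidelity}. We claim that $g(\sigma)\le2^{-v}$.

If $u=0$, the union is increasing. Every $Y\in\sK_m$ then lies in some $\sP_n$, and $f(\sigma^{\ox m},Y)\le2^{-vm}$. If $u>0$, write $Y=\sum_np_n2^{-un}\omega_n$, with $\omega_n\in\sP_n$ and $p$ a finitely supported probability vector. Eq.~\eqref{eq:f-sub} and the Cauchy--Schwarz inequality give
\begin{align}
f(\sigma^{\ox m},Y)\le\sum_{n\ge0}2^{-un+\varphi(n,m)}\le\sum_{n\ge0}\min\{2^{-vm},2^{-un}\}\le\Big(\frac{vm}u+1+\frac1{1-2^{-u}}\Big)2^{-vm}.
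\end{align}
This proves the claim.

Lemma~\ref{lem:fidelity} provides $W\in\sK^\flat$ with $f(\sigma,Z)\le2^{-v}\tr[WZ]$ for all $Z\ge0$. Membership in $\sK^\flat$ implies the hypothesis of $(*)$. The resulting family has $\log\|\cN\|_\sF\le u$ and $D_{1/2}(\sigma\|\sF)\ge v$. It therefore attains $e(R)$, which proves Eq.~\eqref{eq:dual-fid}.

\emph{3) The max-relative entropy.} Let $G(R)$ be the right-hand side of Eq.~\eqref{eq:dual-max}. It is Lipschitz in $R$, because $0\le D_{\max}(\sigma\|\sF)\le D_{\max}(\sigma\|\omega_T)$ on the spectrum. Fix positive integers $a,b$ with $a/b>R$. The sequence $\sK_k:=\sP_{bk}(T^{ak})$ is stable, with $T^a$ as one factor. By Eq.~\eqref{eq:dmax-dual} and Lemma~\ref{lem:linear}, there is $W\in\sK^\flat$ with
\begin{align}
L:=\lim_{k\to\infty}\frac1kD_{\max}(\sigma^{\ox ak}\|\sP_{bk})=\log\tr[W\sigma^{\ox a}].
\end{align}
Since $L\ge0$, the operator norm $w$ of $W$ is positive. The function
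\begin{align}
\varphi(n,k):=\log\sup\big\{\tr[(W/w)^{\ox k}\omega]:\omega\in\sP_n(T^{ak})\big\}
\end{align}
satisfies the hypotheses of Lemma~\ref{lem:line}, and $\varphi(bk,k)\le-k\log w$. That lemma, at the rate $1/b$, gives $u,v\ge0$ with $\varphi(n,k)\le un-vk$ and $bu-v\le-\log w$. Apply $(*)$ to the effect $2^vW/w$. The resulting family has $\log\|\cN\|_\sF\le u$ and
\begin{align}
a\,D_{\max}(\sigma\|\sF)=D_{\max}(\sigma^{\ox a}\|\sF)\ge v-\log w+L\ge bu+L .
\end{align}
Thus $L/b\le G(a/b)$.

For large $n$ and $k=\lfloor n/b\rfloor$, we have $bk\le n$ and $ak\ge\lceil Rn\rceil$. Discarding the surplus copies shows that the upper limit in Eq.~\eqref{eq:dual-max} is at most $L/b$. Letting $a/b$ decrease to $R$ completes the proof. \qed

\subsection{Strong converse rates}

Define the exponential strong converse rate $r^\dagger(\cN\to\sigma):=\inf\{R>0:e(R)>0\}$. An infimum over the empty set is $+\infty$.

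\begin{shaded}
\begin{theorem}(Rates.)\label{thm:rates}
Let $\Omega$ be an operation class consisting of channels. For every channel $\cN$ and all states $\rho,\sigma$,
\begin{align}
r^\dagger(\cN\to\sigma)=\inf_\sF\frac{\log\|\cN\|_\sF}{D_{1/2}(\sigma\|\sF)},\qquad
r^\dagger(\rho\to\sigma)=\inf_\sF\frac{E_\sF(\rho)}{E_\sF(\sigma)},
\end{align}
where both infima run over $\sF\in\cX(\Omega)$ with $\sigma\notin\sF$.
\end{theorem}
\end{shaded}

\begin{proof}
The first formula follows from Eq.~\eqref{eq:dual-fid}. Together with Lemma~\ref{lem:entropy}(a), it gives ``$\ge$'' in the second. It remains to show that $e(R)>0$ whenever $RE_\sF(\sigma)>E_\sF(\rho)$ for some $\sF\in\cX(\Omega)$.

By Lemma~\ref{lem:FFF}(i,ii), there are $k\ge1$, $\tau\in\sF$ and $0<W\in\sF^\circ$ with $R\tr[\sigma^{\ox k}\log W]>D(\rho^{\ox k}\|\tau)$. Choose $s<\tr[\sigma^{\ox k}\log W]$ and $\alpha>1$ such that
\begin{align}\label{eq:gap}
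Rs>D_\alpha(\rho^{\ox k}\|\tau).
\end{align}
The limit defining $e(R)$ exists, so we may restrict to $n=kj$. Put $l:=\lfloor Rj\rfloor$ and keep only $kl$ of the output copies, which cannot decrease the fidelity.

Let $P$ be the spectral projector of $W^{\ox l}$ for $[2^{sl},\infty)$. By Hoeffding's inequality, $\tr[(I-P)\sigma^{\ox kl}]\le2^{-cl}$ for a constant $c>0$. Let $\Lambda$ be a convex combination of channels in $\Omega$. Then $\Lambda(\tau^{\ox j})\in\sF$, so (P.4) gives $\tr[P\Lambda(\tau^{\ox j})]\le2^{-sl}$. Data processing for $D_\alpha$ shows that $p:=\tr[P\Lambda(\rho^{\ox n})]$ obeys
\begin{align}
p^{\alpha/(\alpha-1)}\le2^{jD_\alpha(\rho^{\ox k}\|\tau)-sl}.
\end{align}
By Eq.~\eqref{eq:gap}, $p$ decays exponentially in $j$, uniformly in $\Lambda$. Measuring $\{P,I-P\}$ gives
\begin{align}
\sqrt{f(\sigma^{\ox kl},\Lambda(\rho^{\ox n}))}\le\sqrt p+2^{-cl/2},
\end{align}
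and hence $e(R)>0$.
\end{proof}

The next statement does not mention polars, but its proof needs the whole spectrum.

\begin{corollary}(Catalysis.)\label{cor:catalysis}
Let $\Omega$ be an operation class consisting of channels, and let $R>0$. Suppose that for every $\ve>0$ there are $n\ge1$, $m\ge Rn$, a state $\tau$ on some system $C$ and $\Lambda\in\Omega$ with the following property. The state $\Lambda(\rho^{\ox n}\ox\tau)$ on $T^mC$ has marginal $\tau$ on $C$, and its marginals $\sigma_1,\dots,\sigma_m$ on the copies of $T$ are within trace distance $\ve$ of $\sigma$. Then $R\le r^\dagger(\rho\to\sigma)$.
\end{corollary}

\begin{proof}
For $\sF\in\cX(\Omega)$, Lemma~\ref{lem:entropy}(b,c) gives $nE_\sF(\rho)+E_\sF(\tau)\ge\sum_iE_\sF(\sigma_i)+E_\sF(\tau)$. Cancel $E_\sF(\tau)$ and let $\ve\to0$, using Lemma~\ref{lem:entropy}(d) on the fixed system $T$. This gives $E_\sF(\rho)\ge RE_\sF(\sigma)$. Now apply Theorem~\ref{thm:rates}.
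\end{proof}

\section{A composable second law}\label{sec:law}

\subsection{Operational setting: asymptotically free operations that compose}

Let $\sF$ be polar-stable. Call a sequence of channels $\Lambda_n$ \emph{asymptotically $\sF$-preserving} if $\|\Lambda_n\|_\sF\to1$. Compositions and tensor products of two such sequences are of the same kind. If $\sF\in\cX(\Omega)$, every sequence of channels from $\Omega$ qualifies.

We allow partially known sources and targets, as in~\cite{FFF24}. Let $\{\sA_n\}_n$ and $\{\sB_n\}_n$ be sets of states on $S^n$ and $T^n$ that satisfy~\cite[Assumption 24]{FFF24}. Let $r_\sF(\sA\to\sB)$ be the supremum of the rates $R\ge0$ for which some asymptotically $\sF$-preserving sequence achieves
\begin{align}\label{eq:conversion}
\sup_{\rho_n\in\sA_n}\ \inf_{\sigma\in\sB_{\lceil Rn\rceil}}\|\Lambda_n(\rho_n)-\sigma\|_1\longrightarrow0,
\end{align}
with the rate zero always counted as achievable. Known states correspond to $\sA_n=\{\rho^{\ox n}\}$ and $\sB_n=\{\sigma^{\ox n}\}$. For an operation class $\Omega$, we write $D^\infty(\rho\|\sF_\Omega)$ and $D_{\max}^\infty(\rho\|\sF_\Omega)$ for the regularized divergences to its free sets.

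\subsection{Reversibility}

\begin{shaded}
\begin{theorem}(Composable second law.)\label{thm:law}
\begin{enumerate}
\item[(a)] For every operation class $\Omega$ there is $\sF\in\cX(\Omega)$ such that, for all states $\rho$ on all systems,
\begin{align}\label{eq:zeros}
E_\sF(\rho)=0\iff D^\infty(\rho\|\sF_\Omega)=0\iff D^\infty_{\max}(\rho\|\sF_\Omega)=0.
\end{align}
\item[(b)] For every polar-stable $\sF$ and all $\sA,\sB$ as above with $E_\sF(\sB)>0$,
\begin{align}
r_\sF(\sA\to\sB)=\frac{E_\sF(\sA)}{E_\sF(\sB)} .
\end{align}
\end{enumerate}
\end{theorem}
\end{shaded}

\begin{proof}
\emph{1) Proof of (a).} Every $\sF\in\cX(\Omega)$ contains $\sF_\Omega$. Hence
\begin{align}\label{eq:chain}
0\le E_\sF(\rho)\le D^\infty(\rho\|\sF_\Omega)\le D^\infty_{\max}(\rho\|\sF_\Omega).
\end{align}
We need one family for which $E_\sF$ is positive wherever the last quantity is.

Let $\rho$ be a state on $S$ with $D^\infty_{\max}(\rho\|\sF_\Omega)>0$, and put $\sK_n:=\sF_\Omega(S^n)$. Eq.~\eqref{eq:dmax-dual} and Lemma~\ref{lem:linear} give $W'\in\sK^\flat$ with $\tr[W'\rho]>1$. For $t\in(0,1)$, the positive definite operator $W:=(1-t)I+tW'$ also lies in $\sK^\flat$, as one sees by expanding $W^{\ox n}$ and using closure under partial traces. For small $t$ it satisfies $\tr[\rho\log W]>0$, because the derivative at $t=0$ is positive.

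This condition on $\rho$ is open. State spaces are second countable, and there are countably many systems. So there is a finite or countable list $W_1,W_2,\dots$ of such operators with the property that every state with $D^\infty_{\max}(\rho\|\sF_\Omega)>0$ has $\tr[\rho\log W_i]>0$ for some $i$.

Each $W_i$ can be adjoined to $\Omega$ separately. To adjoin them together, replace $W_i$ by $W_i^{\theta_i}$ with $\theta_i:=2^{-i}$. Consider a tensor product with $k_i$ factors $W_i^{\theta_i}$ for $i\le N$. Let $A_i$ be $W_i^{\ox k_i}$ on its own factors and the identity elsewhere. These operators commute, and $\tr[A_iX]\le1$ for every preparation $X\in\Omega$. The weighted arithmetic-geometric mean inequality gives
\begin{align}
\tr\Big[X\prod_{i\le N}A_i^{\theta_i}\Big]\le\sum_{i\le N}\theta_i\tr[A_iX]+\Big(1-\sum_{i\le N}\theta_i\Big)\tr X\le1 .
\end{align}
By Lemma~\ref{lem:adjoin} and Theorem~\ref{thm:completion}, some $\sF\in\cX(\Omega)$ has all $W_i^{\theta_i}$ in its polar. Lemma~\ref{lem:FFF}(i,ii) then gives $E_\sF(\rho)\ge\theta_i\tr[\rho\log W_i]$, which proves (a).

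\emph{2) Achievability in (b).} We use the measure-and-prepare protocol of~\cite{BP10,BG15,FFF24}. Eq.~\eqref{eq:effect-norm} is what controls it in the presence of a reference system. Let $R,\eta>0$ satisfy $R(E_\sF(\sB)+\eta)<E_\sF(\sA)-\eta$, and put $m=\lceil Rn\rceil$. Apply Lemma~\ref{lem:FFF}(iv) with $\ve$ tending to zero slowly enough. For large $n$ we obtain tests $M_n$ and, after normalization, states $\sigma'_m$ with
\begin{alignat}{2}
\inf_{\rho_n\in\sA_n}\tr[M_n\rho_n]&\to1,\qquad& h_\sF(M_n)&\le2^{-n(E_\sF(\sA)-\eta)},\\
\inf_{\sigma\in\sB_m}\|\sigma'_m-\sigma\|_1&\to0,\qquad&\|\sigma'_m\|_\sF&\le2^{m(E_\sF(\sB)+\eta)}.
\end{alignat}
Take a state $\omega_m\in\sF(T^m)$ and set $\Lambda_n(X):=\tr[M_nX]\sigma'_m+\tr[(I-M_n)X]\omega_m$. These channels satisfy Eq.~\eqref{eq:conversion}, and
\begin{align}
1\le\|\Lambda_n\|_\sF\le h_\sF(M_n)\|\sigma'_m\|_\sF+h_\sF(I-M_n)\|\omega_m\|_\sF\le1+o(1).
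\end{align}

\emph{3) Converse in (b).} Suppose that Eq.~\eqref{eq:conversion} holds for some $R>0$, and assume only that $\log\|\Lambda_n\|_\sF=o(n)$. Let $M_m$ be an optimal test for $\sB_m$ at $\ve=1/4$. For large $n$, the test $\Lambda_n^\dagger(M_m)$ accepts every state of $\sA_n$ with probability at least $1/2$. It also satisfies $h_\sF(\Lambda_n^\dagger(M_m))\le\|\Lambda_n\|_\sF\,h_\sF(M_m)$. Lemma~\ref{lem:FFF}(iv) gives
\begin{align}\label{eq:law-converse}
E_\sF(\sA)\ge R\,E_\sF(\sB),
\end{align}
which completes the proof.
\end{proof}

By Eq.~\eqref{eq:chain}, no polar-stable relaxation detects more states than the one in part (a). By Lemma~\ref{lem:entropy}, its entropy is an additive, strongly superadditive, convex and asymptotically continuous monotone. Part (b) also gives Theorem~\ref{thm:rates} an operational reading: the exponential strong converse rate of a resource theory is the infimum of the rates of these reversible extensions.

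We next show that polar stability is necessary for a composable second law, at the level of rates. Let $\nu$ assign a number in $[1,\infty]$ to each channel, to be read as the amount of resource it generates. Assume that $\nu$ is submultiplicative under composition and tensor products. Assume also that it equals one on identities, permutations, traces and a full-rank preparation on each system. Then $\Omega_\nu:=\{t\Lambda:0\le t\le1/\nu(\Lambda)\}$ is an operation class. Let $r_\nu$ be the optimal vanishing-error rate under channels with $\nu(\Lambda_n)\to1$.

\begin{corollary}(Necessity.)\label{cor:necessity}
For every such $\nu$ there is a polar-stable family $\sF$ with the following property. If $r_\nu(\rho\to\sigma)\,r_\nu(\sigma\to\rho)=1$, with both rates finite, and $D^\infty(\sigma\|\sF_{\Omega_\nu})>0$, then $r_\nu(\rho\to\sigma)=E_\sF(\rho)/E_\sF(\sigma)$.
\end{corollary}

\begin{proof}
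Take $\sF$ from Theorem~\ref{thm:law}(a) for $\Omega_\nu$. Then $\|\Lambda\|_\sF\le\nu(\Lambda)$ and $E_\sF(\sigma)>0$. Eq.~\eqref{eq:law-converse} gives $E_\sF(\rho)\ge r_\nu(\rho\to\sigma)E_\sF(\sigma)$ and $E_\sF(\sigma)\ge r_\nu(\sigma\to\rho)E_\sF(\rho)$. Since the rates multiply to one, both are equalities.
\end{proof}

\subsection{The case of entanglement}

Let $\Omega_\SEP$ consist of the bipartite completely positive maps that have product Kraus operators and do not increase the trace of separable inputs. It is an operation class containing LOCC. Its preparations are the subnormalized separable states. Its effects are the separable operators $W$ with $h_\SEP(W)\le1$. Their use below goes back to Piani~\cite{Pia09}. Let $\Phi_d$ be the maximally entangled state and $\alpha_d$ the normalized antisymmetric projector on $\mathbb C^d\ox\mathbb C^d$.

\begin{corollary}\label{cor:entanglement}
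For every $\sF\in\cX(\Omega_\SEP)$, the states in $\sF$ are exactly the separable states, the channels with $\|\Lambda\|_\sF=1$ are exactly the separable channels, and $E_\sF(\Phi_2)=1$. Moreover, for every $d\ge2$ there are $\sF,\sF'\in\cX(\Omega_\SEP)$ with
\begin{align}
E_\sF(\alpha_d)\le\log\frac{d+1}{d-1},\qquad E_{\sF'}(\alpha_d)\ge\frac12\log\frac43 .
\end{align}
\end{corollary}

\begin{proof}
If $\rho$ is entangled, choose a Hermitian $Z$ with $\tr[Z\rho]>0$ and $\tr[Z\tau]\le0$ for all separable $\tau$. For small $t>0$ the operator $I+tZ$ is separable. It is therefore an effect of $\Omega_\SEP$, and $\rho\notin\sF$. A channel with $\|\Lambda\|_\sF=1$ consequently has a separable Choi state, which means that it is separable~\cite{CDKL01}. Conversely, separable channels belong to $\Omega_\SEP$.

The operator $W=\frac12(I+d\Phi_d)$ is the partial transpose of the symmetric projector, so it is an effect of $\Omega_\SEP$. It gives $E_\sF(\Phi_d)\ge\log\frac{d+1}2$. Applying this to $\Phi_2^{\ox k}$ and letting $k\to\infty$ shows $E_\sF(\Phi_2)\ge1$. The reverse inequality follows from $D(\Phi_2\|\SEP)=1$.

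Let $\pi_d$ be the normalized symmetric projector, which is separable. Write $\Gamma$ for the partial transpose and $c:=\frac{d+1}{d-1}$. Then $|\alpha_d^\Gamma|\le c\,\pi_d^\Gamma$. Every effect $W$ of $\Omega_\SEP$ has $W^\Gamma\ge0$, so
\begin{align}
\tr[W\alpha_d^{\ox k}]\le\tr\big[W^\Gamma|\alpha_d^\Gamma|^{\ox k}\big]\le c^k\tr[W\pi_d^{\ox k}]\le c^k .
\end{align}
We can therefore adjoin the preparation $\alpha_d/c$ and apply Theorem~\ref{thm:completion}, which gives $\sF$.

Finally, let $P$ be the antisymmetric projector. Christandl, Schuch and Winter~\cite{CSW12} proved that the reduced state of any unit vector in the range of $P^{\ox k}$ has purity at most $(3/4)^k$. Hence $h_\SEP(P^{\ox k})\le(3/4)^{k/2}$, and we can adjoin the effect $\sqrt{4/3}\,P$ instead. Since $f(\alpha_d,Y)\le\tr[PY]$, the resulting family has $D_{1/2}(\alpha_d\|\sF')\ge\frac12\log\frac43$.
\end{proof}

Thus entanglement has composable second laws in which every entangled state converts reversibly into ebits at a positive rate, and whose exactly free channels are the separable ones. These laws are not unique, since the two bounds are incompatible for $d\ge14$. The allowance $\|\Lambda_n\|_\sF\to1$ cannot be replaced by $\|\Lambda_n\|_\sF=1$, because entanglement is irreversible under all non-entangling channels~\cite{LR23}.

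\section{Discussion}\label{sec:discussion}

Polar-stable families correspond exactly to maximal operation classes. For any class of channels satisfying (O.1) and (O.2), they determine the strong converse exponents of state production, and each of them defines a composable reversible theory. The assumption introduced in~\cite{FFF24} is therefore relevant even to resource theories whose own free sets violate it.

Several problems remain. The first is to describe spectra explicitly, or to find small subfamilies that attain the maximum, such as those in Remark~\ref{rem:examples}. Semidefinite programs cannot describe every point. The trace-one part of a family in $\cX(\Omega_\SEP)$ is the set of separable states, which has no semidefinite representation for two qutrits~\cite{Faw21}. Second, Remark~\ref{rem:relax} shows that relaxation loses nothing for $D_{1/2}$ and $D_{\max}$. For the relative entropy we have shown only that it preserves the zeros, and we do not know when $\sup_{\sF\in\cX(\Omega)}E_\sF$ equals $D^\infty(\cdot\|\sF_\Omega)$. Finally, Theorem~\ref{thm:rates} shows that the exponential strong converse for LOCC distillation is equivalent to the existence of polar-stable bounds approaching the distillable entanglement. It would be interesting to construct such bounds, or to rule them out.

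\end{document}
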